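# The Depth of the 2-WL Graph Convolution Depends on the Parity of Its Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-WL graph convolution of Damke, Melnikov and Hüllermeier makes the 2-dimensional Weisfeiler-Lehman (WL) test affordable by keeping only the vertex pairs at distance at most $r$. We determine, up to logarithmic factors, how many layers it needs to reach its full discriminative power on graphs with $n$ vertices. The answer is $n^2/r$ for odd $r$ and $\min\{n^2/r,\,n^{3/2}\}$ for even $r$. Thus radius 1 needs $\Theta(n^2)$ layers, radius 2 needs about $n^{3/2}$, and radius 3 again needs $\Theta(n^2)$, whereas the unrestricted test converges in $O(n)$ rounds. The lower bounds hold for unlabeled graphs and networks of any width. The upper bounds follow from a convergence theorem for 2-WL on an arbitrary set of vertex pairs.

## 1 Introduction

The discriminative power of a graph neural network (GNN) is usually described by a Weisfeiler-Lehman (WL) test, with one layer for each refinement round [10, 15]. Such a description applies only if the network is deep enough for the test to converge. For vertex colorings, $n$ rounds always suffice. For colorings of pairs the obvious bound is $n^2$, and finding the true value took a long time. Fürer [6] proved that 2-WL can need $\Omega(n)$ rounds. The upper bound was lowered to $O(n^2/\log n)$ by Kiefer and Schweitzer [8], to $O(n\log n)$ by Lichter, Ponomarenko and Schweitzer [9], and recently to $O(n)$ by Döring and Neuen [5].

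A round of 2-WL visits all vertex triples, which is too expensive for large graphs. The 2-WL-GNN of Damke, Melnikov and Hüllermeier [4] therefore stores features only for unordered pairs within a *neighborhood radius* $r$. Its authors ask how $r$ relates to the power of the network. For the ordered analogue, Zhou et al. [16] showed that the power grows strictly with $r$. That result concerns the limit of many rounds. To our knowledge, no subquadratic bound on the time needed to reach this limit was known for any fixed radius, and neither was a superlinear example. The method of [9] does not apply. It rests on chains of matrix algebras, and matrix multiplication stops being associative once distant pairs are discarded.

We show that the required depth $D(n,r)$ satisfies

$$
D(n,r)=\begin{cases}\tilde\Theta\big(n^2/r\big)&\text{if $r$ is odd,}\\[2pt] \tilde\Theta\big(\min\{n^2/r,\;n^{3/2}\}\big)&\text{if $r$ is even,}\end{cases}
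$$

uniformly for all radii up to order $n/\log n$. Here the tilde hides powers of $\log n$. For fixed odd $r$ the depth is exactly of order $n^2$, so localization undoes all the improvements listed above. For even $r$ it undoes only half of them, measured in the exponent. The reason is that two vertices within even distance $r$ lie in a common ball of radius $r/2$, and all pairs in such a ball are stored.

Our hard instances are parity graphs in the style of Cai, Fürer and Immerman [3]. As in the lower bounds for higher-dimensional WL [2, 7], each vertex is reused in many steps. Here it is the distance threshold that keeps these uses apart. Our upper bound replaces matrix algebras by an orthogonality relation between the splits of different rounds. It applies to every way of selecting the stored pairs.

Section 2 fixes notation. Section 3 proves the lower bounds. Section 4 proves the general convergence theorem, which Section 5 applies to graph powers. Section 6 lists open questions.

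## 2 Preliminaries

Graphs are finite, simple and undirected, and may have vertex and edge features. We write $d_G$ for the distance in $G$, and $G^r$ for the set of pairs $(u,v)$ with $d_G(u,v)\le r$, including the loops $(v,v)$. Multisets are written $\{\!\{\cdot\}\!\}$, and $\odot$ is the entrywise product. We write $\log$ for the binary logarithm and assume $n\ge2$.

### 2.1 The Localized Weisfeiler-Lehman Test

**Definition 2.1.** A *support* on a finite set $V$ is a reflexive symmetric relation $H\subseteq V^2$. Let $\chi^{(0)}$ be a symmetric coloring of $H$ in which loops and non-loops have different colors. The *ordered refinement* is

$$
\chi^{(t)}(u,v):=\Big(\chi^{(t-1)}(u,v),\ \{\!\{\,(\chi^{(t-1)}(u,z),\chi^{(t-1)}(z,v))\mid (u,z),(z,v)\in H\,\}\!\}\Big).
$$

The *unordered refinement* replaces each inner pair of colors by a 2-multiset. The *radius-$r$ refinement* of a graph $G$ uses $H=G^r$, with $\chi^{(0)}$ recording equality, adjacency and features. It *distinguishes* two graphs in round $t$ if their distributions of $\chi^{(t)}$-colors differ.

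The unordered variant underlies [4], and for $H=V^2$ it is the Jordan stabilization discussed in [11]. The ordered variant underlies [16], and for $H=V^2$ it is 2-WL. All our bounds hold for both variants.

**Definition 2.2.** $D(n,r)$ is the least $t$ such that any two graphs with at most $n$ vertices that the radius-$r$ refinement ever distinguishes are distinguished in round $t$.

A class of $\chi^{(t-1)}$ *splits in round $t$* if it is not a class of $\chi^{(t)}$. After a round without splits, no class splits again. Taking a disjoint union of graphs does not change their radius-$r$ colors. Hence $D(n,r)$ is at most the largest number of splitting rounds on a graph with at most $2n$ vertices. In particular, $D(n,r)=O(n^2)$.

The *fibers at time $t$* are the classes of the vertex coloring $v\mapsto\chi^{(t)}(v,v)$. Two facts follow directly from Definition 2.1.

- **(F1)** $\chi^{(t+1)}(u,v)$ determines the time-$t$ fibers of $u$ and $v$, as an ordered or unordered pair according to the variant. They are read off the terms $z=u$ and $z=v$.
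- **(F2)** $\chi^{(t+1)}(v,v)$ determines how many pairs of each $\chi^{(t)}$-color start at $v$, and how many end at $v$.

### 2.2 Graph Neural Networks

A 2-WL-GNN [4] applies layers of the form

$$
z_{uv}\ \mapsto\ \sigma\Big(z_{uv}W_{\mathrm L}+(z_{uv}W_{\mathrm F})\odot\!\!\sum_{y:\ (u,y),(y,v)\in G^r}\!\!\sigma_\Gamma\big((z_{uy}+z_{yv})W_\Gamma\big)\Big)
$$

and then pools the multiset of features.

**Proposition 2.3.** *The features after $t$ layers are functions of the unordered colors $\chi^{(t)}$. Conversely, on any finite set of graphs, $3t$ layers with ReLU activations can turn a one-hot encoding of $\chi^{(0)}$ into one of $\chi^{(t)}$.*

*Proof.* The first claim follows by induction. For the second, note that constants are linear functions of one-hot vectors. Write $q=z_{uy}+z_{yv}$. One layer copies $z_{uv}$ and sums $\mathrm{ReLU}(q_a-1)$ and $\mathrm{ReLU}(q_a+q_b-1)$ over $y$, for all colors $a\ne b$. These integers encode the new color. Choose an integer linear form $N$ that separates the finitely many resulting vectors. Two layers with $W_{\mathrm F}=0$ then compute the indicators $\mathrm{ReLU}(N-c+1)-2\,\mathrm{ReLU}(N-c)+\mathrm{ReLU}(N-c-1)$. ∎

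Up to a factor of 3, $D(n,r)$ is therefore the depth at which 2-WL-GNNs reach their full discriminative power.

## 3 Limitations of Shallow 2-WL-GNNs

The idea is easiest to see for $r=1$. Take a left path and a right path, each carrying one hidden bit. The two bits are compared at the start of the paths and again at their end. To notice that the comparisons contradict each other, the refinement must move the first one to the second. It can do so only along stored pairs, and we let these form a long snake in the grid of all left-right pairs.

We first give criteria for a contradiction to be found, and to be found late.

**Definition 3.1.** A *scheme* consists of a graph $Q$, a finite $\mathbb F_2$-vector space $M$ of *modes*, a subspace $L_p\le M$ for each node $p$, and a subspace $L_e\le L_p\cap L_q$ for each edge $e=pq$. It also has a linear form $\pi$ on $M$ and a node set $S$. A mode $\xi$ is *odd* if $\pi(\xi)=1$. We require that exactly two edges $e_0,e_1$ leaving $S$ have an odd mode in their space.

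Given linear forms $\tau_e\in L_e^*$, let $Q[\tau]$ be the unlabeled graph with vertices $(p,f)$, $f\in L_p^*$. Two vertices $(p,f)$ and $(q,f')$ are adjacent if $e=pq$ is an edge and $f+f'=\tau_e$ on $L_e$. Put $G:=Q[0]$ and $G':=Q[\tau]$, where from now on $\tau_{e_1}=\pi|_{L_{e_1}}$ and all other $\tau_e$ are zero.

We use statements $[p,q,\xi,\varepsilon]$, read as "the values of $\xi$ at $p$ and $q$ differ by $\varepsilon$". They are derived by three rules.

- **(R1)** For an edge $e=pq$ and $\xi\in L_e$, derive $[p,q,\xi,\tau_e(\xi)]$.
- **(R2)** If $d_Q(p,q)\le r$, from $[p,z,\xi,\varepsilon]$ and $[z,q,\xi,\varepsilon']$ derive $[p,q,\xi,\varepsilon+\varepsilon']$.
- **(R3)** From $[p,q,\xi,\varepsilon]$ and $[p,q,\xi',\varepsilon']$ derive $[p,q,\xi+\xi',\varepsilon+\varepsilon']$.

The next proof compares homomorphism counts in the manner of Roberson [12]. This is why no vertex labels are needed.

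**Lemma 3.2.** *If some $[p,q,0,1]$ is derivable, both radius-$r$ refinements distinguish $G$ and $G'$.*

*Proof.* For a graph with adjacency matrix $A$, let

$$
X_0:=A,\qquad X_{i+1}:=X_i+(I+A+\dots+A^r)\odot X_i^2+X_i\odot X_i .
$$

These matrices are symmetric and vanish beyond distance $r$. Their entries are functions of the unordered colors of a sufficiently late round. For the powers of $A$, this follows from $2A^{j+1}=AA^j+A^jA$. So it suffices to show that some $X_i$ has different entry sums in $G$ and $G'$.

Expanding the recursion writes $X_i(u,v)$ as a sum, over a fixed multiset of two-rooted patterns $P$, of the number of homomorphisms from $P$ that send the roots to $u$ and $v$. A homomorphism to $G$ or $G'$ lifts a unique homomorphism $\psi:P\to Q$. The lifts of $\psi$ to $G'$ solve an affine system, and its lifts to $G$ solve the corresponding homogeneous system. Hence $\psi$ has at least one lift to $G$, and at least as many as to $G'$.

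For each derivable $[p,q,\xi,\varepsilon]$ there are such a pattern and a map $\psi$ for which every lift to $G'$ sends the roots to vertices $(p,f)$ and $(q,f')$ with $f(\xi)+f'(\xi)=\varepsilon$. For (R1), take an edge. For (R2), concatenate two patterns and join the new roots by a path of length $d_Q(p,q)$. For (R3), glue two patterns at their roots. The map obtained for $[p,q,0,1]$ has no lift to $G'$, so the entry sums differ. ∎

**Definition 3.3.** A pair of nodes $\{p,q\}$ is *critical* if $d_Q(p,q)\le r$, exactly one of them lies in $S$, and $L_p\cap L_q$ contains an odd mode. Critical pairs $\{p,z\}$ and $\{q,z\}$ are *neighbors* if $d_Q(p,q)\le r$.

**Lemma 3.4.** *Suppose the critical pairs have integer positions such that $e_0$ has position $0$, $e_1$ has position $T$, and the positions of neighbors differ by at most $2$. Then neither radius-$r$ refinement distinguishes $G$ and $G'$ in a round $t\le T/4-r-1$.*

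*Proof.* Let $\tilde\chi$ be the ordered refinement on the larger support of all vertex pairs whose nodes have distance at most $r$ in $Q$. After $r$ rounds it determines all distances up to $r$ in the graph. Hence $\tilde\chi^{(t+r)}$ determines membership in the radius-$r$ support and the color $\chi^{(t)}$.

Each $\gamma\in M^*$ gives a *translation* $(p,f)\mapsto(p,f+\gamma|_{L_p})$, which is an automorphism of both graphs. Let $\varphi$ add $\pi$ over the nodes of $S$ only. As maps from $G$ to $G'$, the identity preserves adjacency and non-adjacency except over $e_1$, and $\varphi$ does so except over $e_0$.

Over a non-critical pair $\{p,q\}$ with $d_Q(p,q)\le r$, the map $\varphi$ agrees with a translation. This is clear if both nodes or neither lie in $S$. If only $q$ does, then $\pi$ vanishes on $L_p\cap L_q$, so some $\gamma$ equals $0$ on $L_p$ and $\pi$ on $L_q$.

We show by induction on $t\le T/4$:

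1. The identity preserves $\tilde\chi^{(t)}$, except possibly over critical pairs of position at least $T-2t$.
2. The map $\varphi$ preserves $\tilde\chi^{(t)}$, except possibly over critical pairs of position at most $2t$.

Both hold for $t=0$. For the step to $t+1\le T/4$, consider a vertex pair over $\{p,q\}$ and the nodes $z$ within distance $r$ of both $p$ and $q$.

Suppose $\{p,q\}$ is critical with position less than $T-2(t+1)$. Every critical pair among $\{p,z\}$ and $\{z,q\}$ is a neighbor of it, and so has position less than $T-2t$. The identity therefore matches the two multisets in Definition 2.1. Likewise, $\varphi$ matches them if the position exceeds $2(t+1)$.

Suppose $\{p,q\}$ is not critical, and let the translation $\gamma$ agree with $\varphi$ over $p$ and $q$. Since $T-4t>2$, for each $z$ one of the two statements applies to both $\{p,z\}$ and $\{z,q\}$. Match the vertices over $z$ by the identity in the first case and by $\gamma\varphi$ in the second. Both maps fix the given vertex pair, so statement 1 holds for it. Applying $\gamma$ gives statement 2.

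Loops are not critical, so their colors agree for all $t\le T/4$. By (F2), the distributions of $\tilde\chi^{(t)}$ agree for $t\le T/4-1$. ∎

We now construct the scheme. For even $r$ it uses several small snakes that share their midpoints. For large $r$ it traverses each snake about $r$ times, with a different mode each time. Fix $s\ge10$ with $s\equiv2\pmod4$ and an integer $k\ge1$, where $k=1$ if $r$ is odd.

**Modes.** If $r\le3$, put $w=0$ and $\lambda=1$. Otherwise put $w=\lceil\log(r+1)\rceil$ and $\lambda=2^w-1$. Let $M$ have a basis of odd modes $x_0,\dots,x_{k+1}$ and even modes $g_1,\dots,g_w$. Using a Gray code, choose distinct $c_1=0,c_2,\dots,c_\lambda\in\langle g_1,\dots,g_w\rangle$ such that consecutive ones differ by some $g_i$.

Put $J=k\lambda$. Let $\xi_1,\dots,\xi_J$ list the modes $x_\beta+c_i$ with $1\le\beta\le k$ in lexicographic order of $(\beta,i)$. Finally, put $\xi_0=x_0$ and $\xi_{J+1}=x_{k+1}$.

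**Stages.** The *snake* is the following path in the grid $\{0,\dots,s\}^2$. It starts with $(0,0),(1,0)$. It then runs through the rows $\{a\}\times\{1,\dots,s-1\}$ for $a=1,3,\dots,s-1$ in alternating directions, with one connecting point between successive rows. It ends with $(s-1,s),(s,s)$. This is an induced path of length $\Lambda\ge s^2/2$. Only its first two points have a coordinate $0$, and only its last two have a coordinate $s$.

*Block* $\beta$ is the interval $I_\beta=\{(\beta-1)s,\dots,\beta s\}$, with a translated snake in $I_\beta^2$. If $\xi_j=x_\beta+c_i$, then *stage* $j$ traverses the snake of block $\beta$, forwards for odd $i$ and backwards for even $i$. Since $\lambda$ is odd, the stages concatenate to a walk of length $T:=J\Lambda$. At time $j\Lambda$ this walk is at a *corner* $(a_j,a_j)$, where $s$ divides $a_j$.

**Nodes and edges.** There is a left and a right *station* for each index $a\in\{0,\dots,ks\}$. A node $p$ *carries* $\xi$ if $\xi\in L_p$. The new nodes of a *$\xi$-path* have space $\langle\xi\rangle$. Unless stated otherwise, $L_{pq}=L_p\cap L_q$.

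1. *Terminals.* A station with index in the interior of $I_\beta$ has one terminal with space $\langle\xi_j\rangle$ for each stage $j$ of block $\beta$. For $0\le j\le J$, the left and right stations with index $a_j$ have terminals $u_j$ and $v_j$, with space $\langle\xi_j,\xi_{j+1}\rangle$. So for every stage $j$, each station of its block has exactly one terminal carrying $\xi_j$. If $r\le3$, each station has only one terminal.

2. *Links.* Consider stations $a,a+1\in I_\beta$ on the same side. If $r\le3$, join their terminals by an $x_\beta$-path of length $r$. If $r\ge4$, each station has a *register* adjacent to all its terminals. Its space is spanned by the $g_i$ and by the $x_\beta$ of the blocks containing the station. Join the two registers by one $\xi$-path of length $r-2$ for each $\xi\in\{x_\beta,g_1,\dots,g_w\}$.

3. *Wires.* For $r\ge2$, join $u_j$ to $v_j$ by a $(\xi_j+\xi_{j+1})$-path of length $r$. Wires with the same corner and the same mode share their inner nodes. Add two *odd wires* of length $r$: a $\xi_0$-path from $u_0$ to $v_0$, and a $\xi_{J+1}$-path from $u_J$ to $v_J$. Their last edges are $e_0$ and $e_1$. For $r=1$ we have $J=1$, and the wires are just the edges $e_0=u_0v_0$ and $e_1=u_1v_1$.

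4. *Bridges.* All nodes and edges added here have space $0$. Each station gets a path with $\lfloor(r-1)/2\rfloor$ nodes, the first adjacent to all its terminals. The last node is its *port*. If $r\le2$, the terminal itself is the port. For every snake point $(a,b)$ other than a corner, connect the left port $a$ to the right port $b$. For odd $r$, use an edge. For even $r$, join both ports to a *hub* that depends only on $(a\bmod3s,\ b\bmod3s)$. Terminals connected in this way are joined by a path of length $r$.

Let $S$ consist of the right terminals, registers and link nodes. The only edges leaving $S$ whose spaces contain an odd mode are $e_0$ and $e_1$.

**Lemma 3.5.** *This scheme satisfies the hypotheses of Lemmas 3.2 and 3.4.*

*Proof.* **The derivation.** Let $p,p'$ be the terminals carrying $\xi_j$ in consecutive stations. Then $[p,p',\xi_j,0]$ is derivable. For $r\le3$, apply (R2) along the link. For $r\ge4$, do so along each path between the registers, add the results by (R3), and attach the terminals by (R2). All pairs used are within distance $r$.

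The wires give $[u_0,v_0,\xi_0,0]$, all statements $[u_j,v_j,\xi_j+\xi_{j+1},0]$, and $[u_J,v_J,\xi_{J+1},1]$. Rule (R3) turns $[u_{j-1},v_{j-1},\xi_{j-1},0]$ into $[u_{j-1},v_{j-1},\xi_j,0]$. Rule (R2) then moves this statement along stage $j$, one terminal at a time, to $[u_j,v_j,\xi_j,0]$. The bridges and wires provide the required distances. Two final applications of (R3) give $[u_J,v_J,0,1]$.

**Distances.** Give height $0$ to the left terminals, registers and link nodes, and height $r$ to the right ones. Along wires and bridges, let the height increase by one per edge. A path of length at most $r$ from height $0$ to height $r$ is monotone. It therefore joins two terminals through a wire or through their ports.

Next, suppose that terminals in different stations on one side are within distance $r$. We claim that the stations are consecutive or share a hub. An excursion to other heights that connects different stations has length at least $r$, with equality only through a hub. An excursion between two terminals of one station can be replaced by the route through its register. Finally, a path of constant height between non-consecutive stations has length at least $2r$ if $r\le3$, and at least $2r-2>r$ otherwise. This proves the claim.

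**Positions.** An inner node of an odd wire forms a critical pair only with $v_0$ or $v_J$, respectively. Give these pairs the positions $0$ and $T$.

Every other critical pair has nodes of heights $0$ and $r$. It thus consists of two terminals, and they both carry $\xi_j$ for some stage $j$. Their indices $a,b$ lie in the block of that stage. We check that $(a,b)$ is a snake point. This is immediate for a wire or an edge between ports. For a hub, there is a snake point $(a,b')$ with $b'\equiv b\pmod{3s}$, and $|b-b'|\le2s$ forces $b'=b$. Since the squares $I_\beta^2$ meet only in corners, stage $j$ visits $(a,b)$. Let the position be the time of this visit. Only the pairs $\{u_j,v_j\}$ can belong to two stages, and both stages give them the position $j\Lambda$.

Now consider two distinct neighbors with common node $z$, which must be a terminal. If $z$ is $u_j$ or $v_j$, both positions are within $1$ of $j\Lambda$, by the boundary property of the snake. Otherwise $z$ carries a single nonzero mode $\xi_j$. The other two nodes then carry $\xi_j$ and lie in different stations of one block, on the same side. These stations cannot share a hub, as their indices differ by less than $3s$. So they are consecutive. Because the snake is induced, the positions differ by $1$. ∎

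**Theorem 3.6.** *There is a constant $C$ such that, whenever $n\ge Cr\log2r$,*

$$
D(n,r)\ \ge\ \frac1{C\log^2 2r}\cdot\begin{cases}n^2/r&\text{if $r$ is odd,}\\ \min\{n^2/r,\ n^{3/2}\}&\text{if $r$ is even.}\end{cases}
$$

*The bound is witnessed by unlabeled graphs.*

*Proof.* A station has $O(r)$ terminals, each giving at most four vertices. Its register gives at most $2^{w+2}=O(r)$ vertices. Its links, wires and bridge path give $O((w+1)r)$ more. So the graphs have $O(ksr\log2r)$ vertices, plus at most $9s^2$ hubs if $r$ is even.

Put $m=\lfloor n/(C_0r\log2r)\rfloor$ for a large constant $C_0$. For odd $r$, take the largest admissible $s\le m$. For even $r$, take the largest admissible $s\le\min\{m,\sqrt n/5\}$ and $k=\lfloor m/s\rfloor$. Such an $s$ exists if $C$ is large, and the graphs then have at most $n$ vertices.

Since $\lambda\ge r/3$, we have $T\ge krs^2/6=\Omega(rms)$ and $T/4-r-1\ge T/8$. By Lemmas 3.2, 3.4 and 3.5, the graphs are distinguished, but not within $T/8$ rounds. ∎

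## 4 Convergence of the 2-WL Graph Convolution

In this section $H$ is any support on a set $V$ of $n$ vertices, with any initial coloring. A *clique* is a set $B$ with $B^2\subseteq H$. Our goal is to show that cliques force fast convergence.

Let $\mathcal A_t$ be the space of real $V\times V$ matrices that vanish outside $H$ and are constant on the classes of $\chi^{(t)}$. It is closed under transposition, and in the unordered variant its elements are symmetric. For $X,Y\in\mathcal A_t$, Definition 2.1 gives

$$
H\odot(XY)\in\mathcal A_{t+1}\ \ \text{(ordered)},\qquad H\odot(XY+YX)\in\mathcal A_{t+1}\ \ \text{(unordered)},\tag{1}
$$

where $H$ also denotes its indicator matrix.

**Definition 4.1.** A round $t\ge3$ is *calm* if the fibers at times $t-3$ and $t$ coincide. We call them the fibers of that round. A class $C$ *joins* fibers $F$ and $U$ if it meets $F\times U$.

At most $3n$ rounds are not calm. Suppose $C$ splits in a calm round and joins $F$ and $U$. By (F1), $C$ lies in $F\times U$, or in $(F\times U)\cup(U\times F)$ in the unordered variant. By (F2), $C\cap(F\times U)$ is biregular. The transpose of $C$ splits in the same round, so the roles of $F$ and $U$ can be exchanged.

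**Lemma 4.2.** *Let $C$ split in a calm round $t$. Let $X\in\mathcal A_t$ be supported on $C$ with entry sum zero, and let $Y\in\mathcal A_{t-2}$. Let $(v',v)\in H$ be a pair whose class does not split in rounds $t-1,t,t+1$. If $v'$ and $v$ are equal or lie in different fibers, then column $v$ of $X$ is orthogonal to column $v'$ of $Y$.*

*Proof.* Let $N\in\mathcal A_{t-2}$ be the indicator matrix of the class of $(v',v)$. Every matrix in $\mathcal A_{t+1}$ is constant on this class. Also, $X$ is orthogonal to $\mathcal A_{t-1}$ under the entrywise inner product.

In the ordered variant, (1) gives
$$\langle Y^\top X,N\rangle=\langle X,H\odot(YN)\rangle=0 .$$
By (1) again, $Y^\top X$ is constant on the class of $(v',v)$. So its $(v',v)$ entry is zero, as claimed.

In the unordered variant, we may assume that column $v$ of $X$ is nonzero. Then $C$ joins some fiber $F$ and the fiber $U$ of $v$, and that column is supported on $F$. Let $U'$ be the fiber of $v'$. Replace $Y$ by its restriction to $(F\times U')\cup(U'\times F)$. This keeps $Y$ in $\mathcal A_{t-2}$, by (F1) and calmness, and does not change the inner product in question. The same argument, using $\langle YX+XY,N\rangle=\langle X,YN+NY\rangle$, gives
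$$(YX)(v',v)+(XY)(v',v)=0 .$$
If $v'=v$, the two terms are equal. Otherwise $U'\ne U$. Then $X(v',z)\ne0$ forces $F=U'$, in which case $Y$ is supported on $U'\times U'$ and $Y(z,v)=0$. So the second term vanishes. In both cases the first term is zero. ∎

Informally, each split next to a clique either comes with a split inside the clique or uses up a new dimension. We exploit this by halving the clique repeatedly.

**Definition 4.3.** Let $R\subseteq V$ and let $B$ be a clique. A calm round is *seen by* $(R,B)$ if a class that splits in it joins fibers $F,U\subseteq R$ with $U\cap B\ne\emptyset$.

**Lemma 4.4.** *There is a set $E$ of $O(|R|\log^2n)$ rounds such that every round seen by $(R,B)$ is within distance $\lceil\log n\rceil+1$ of a round that lies in $E$ or is not calm.*

*Proof.* The fibers of all times form a laminar family. Let $\mathcal F$ consist of those that lie in $R$ and meet $B$. We choose representatives $\mathrm{rep}(U)\in U\cap B$ along heavy paths [13]. A minimal member of $\mathcal F$ gets an arbitrary representative. Every other member inherits that of a largest child in $\mathcal F$. If $v=\mathrm{rep}(U)$, then $v$ also represents every smaller fiber containing it.

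For a representative $v$, let $\mathrm{top}(v)$ be the largest fiber it represents. Such a fiber is maximal in $\mathcal F$ or has at most half the size of its parent. Hence

$$\sum_v|\mathrm{top}(v)|\le(1+\log n)|R|.\tag{2}$$

Let $K$ be a set of representatives and let $R'\subseteq V$. A calm round is an *$(R',K)$-round* if a splitting class joins a fiber $F\subseteq R'$ and a fiber $U\in\mathcal F$ with $\mathrm{rep}(U)\in K$. It is *$K$-internal* if a splitting class joins two different fibers in $\mathcal F$ that both have representatives in $K$.

*Claim. One can mark at most $|R'|$ rounds so that every $(R',K)$-round is within distance $1$ of a round that is marked, $K$-internal or not calm.*

Consider the $(R',K)$-rounds $t$ for which $t-1,t,t+1$ are calm and not $K$-internal. Mark a maximal subset with pairwise distances at least $2$. It remains to bound its size.

For a marked $t$, take a witnessing class $C$ and fiber $U$, and put $v_t=\mathrm{rep}(U)$. By biregularity, $C$ contains a pair $(u,v_t)$. Let $C_1\subsetneq C$ be its class under $\chi^{(t)}$, and put
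$$X_t=\mathbf 1_{C_1}-\tfrac{|C_1|}{|C|}\,\mathbf 1_C .$$
Column $v_t$ of $X_t$ is a nonzero vector $y_t$ supported on $R'$.

Let $t'<t$ be marked, so that $X_{t'}\in\mathcal A_{t-2}$. The pair $(v_{t'},v_t)$ lies in $H$ because $B$ is a clique. Both vertices represent their fibers in round $t$, so they are equal or lie in different fibers. The class of this pair does not split in rounds $t-1,t,t+1$. For equal vertices this is because those rounds are calm, and otherwise because they are not $K$-internal. Lemma 4.2 gives $y_{t'}\perp y_t$. Hence at most $|R'|$ rounds are marked, which proves the claim.

Now halve the set $K_0$ of all representatives recursively. This gives a binary tree of depth at most $\lceil\log n\rceil$ whose leaves are singletons. Put $R_K=\bigcup_{v\in K}\mathrm{top}(v)$. Every round seen by $(R,B)$ is an $(R,K_0)$-round. Every $K$-internal round is an $(R_K,K')$-round for a child $K'$ of $K$, and singletons have no internal rounds.

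Let $E$ collect the rounds marked for $(R,K_0)$ and for all these pairs $(R_K,K')$. Starting from a seen round, apply the claim repeatedly down the tree. Each step changes the round by at most $1$, and we end in $E$ or at a round that is not calm. By (2), each level of the tree contributes at most $2(1+\log n)|R|$ rounds to $E$. ∎

**Definition 4.5.** A *clique cover* of $P\subseteq H$ is a finite family of sets $R_i\subseteq V$ with cliques $B_i\subseteq R_i$, such that every pair in $P$ has, for some $i$, both vertices in $R_i$ and at least one in $B_i$. Its *weight* is $\omega=\sum_i|R_i|$.

**Theorem 4.6.** *If $P\subseteq H$ has a clique cover of weight $\omega$, then classes contained in $P$ split in only $O((n+\omega)\log^4n)$ rounds.*

*Proof.* The sets $R_i$ need not be unions of fibers, so we round them randomly. Choose independent uniform thresholds $\theta_i\in(0,1]$. Let $R_i'$ be the union of all fibers $F$, of any time, with $|F\cap R_i|\ge\theta_i|F|$. The maximal such fibers are disjoint, so $|R_i'|\le\min\{n,|R_i|/\theta_i\}$. Therefore
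$$\mathbb E\,|R_i'|\le(1+\ln n)|R_i| .$$

Suppose a class $C\subseteq P$ splits in a calm round and joins $F$ and $U$. Put
$$\delta_i=\min\big\{|F\cap R_i|/|F|,\ |U\cap R_i|/|U|\big\}.$$
By biregularity, at most a fraction $\delta_i$ of the pairs in $C\cap(F\times U)$ have both vertices in $R_i$. The cover property gives $\sum\delta_i\ge1$, where the sum runs over the $i$ for which $B_i$ meets $F\cup U$. With probability at least $1-1/e$, one of these indices has $\theta_i\le\delta_i$. The round is then seen by $(R_i',B_i)$.

By Lemma 4.4, the number of rounds seen by some $(R_i',B_i)$ is at most
$$O(\log n)\cdot\Big(3n+\log^2n\sum_i|R_i'|\Big).$$
Taking expectations bounds the number of calm rounds in question by $O(n\log n+\omega\log^4n)$. At most $3n$ other rounds remain. ∎

## 5 Influence of the Neighborhood Radius

We now construct covers for graph powers. This is the only place in the upper bound where the parity of $r$ enters.

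**Proposition 5.1.** *For a graph $G$ with $n$ vertices, the support $G^r$ has clique covers of the following weights:*

1. *at most $n+4n^2/r$ for every $r$;*
2. *$O(n^{3/2}\log n)$ for even $r$;*
3. *$O(nd^{\lceil r/2\rceil})$ if $G$ has maximum degree at most $d$, where $d\ge3$.*

*Proof.* Let $N(v)$ be the ball of radius $\lfloor r/2\rfloor$ around $v$. It is a clique of $G^r$.

(1) In each component $K$, choose a maximal set of centers with pairwise distances greater than $\lfloor r/2\rfloor$. Their balls $N(v)$ cover $K$. If there are several centers, their balls of radius $\lfloor r/4\rfloor$ are disjoint and each has more than $r/4$ vertices. So there are at most $1+4|K|/r$ centers. Use $(R,B)=(K,N(v))$ for each of them.

(2) Call $v$ *light* if $|N(v)|\le\sqrt n$, and *heavy* otherwise. For each vertex $z$, let $R=B$ be the set of light vertices in $N(z)$. These sets have total size $\sum_{v\text{ light}}|N(v)|\le n^{3/2}$. As $r$ is even, every pair in $G^r$ lies in some $N(z)$. So all pairs of light vertices are covered.

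With positive probability, $\lceil2\sqrt n\ln n\rceil$ random vertices hit $N(v)$ for every heavy $v$. Add $(V,N(z))$ for each of these vertices $z$. This covers all pairs containing a heavy vertex.

(3) For each $z$, take $B=N(z)$ and let $R$ be the ball of radius $\lceil r/2\rceil$ around $z$. ∎

**Theorem 5.2.** *Put $\mu=n^2/r$ for odd $r$ and $\mu=\min\{n^2/r,\,n^{3/2}\}$ for even $r$. There is a constant $C$ such that, for both variants and all $n\ge Cr\log2r$,*

$$
\frac{\mu}{C\log^22r}\ \le\ D(n,r)\ \le\ C\mu\log^5n .
$$

*For fixed odd $r$, we have $D(n,r)=\Theta(n^2)$.*

*Proof.* The lower bound is Theorem 3.6. For the upper bound, apply Theorem 4.6 to the disjoint union of two graphs, with $P=H$ and the covers from parts 1 and 2 of Proposition 5.1. The last claim uses the bound $O(n^2)$ from Section 2.1. ∎

For the sparse graphs considered in [4], part 3 gives convergence in $\tilde O(nd^{\lceil r/2\rceil})$ rounds, compared with the bound $O(nd^r)$ obtained by counting pairs.

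Theorem 4.6 also shows that a larger radius reaches the power of a smaller one sooner. The cover below adapts the sampling used for distance oracles and spanners [1, 14].

**Corollary 5.3.** *Let $1\le j\le\log n$. If two graphs with at most $n$ vertices are distinguished at radius $r$, then they are distinguished at radius $2jr$ within $\tilde O(n^{1+1/(j+1)})$ rounds. In particular, $\tilde O(n)$ rounds suffice at radius $2r\lfloor\log n\rfloor$.*

*Proof.* Let $G$ be the disjoint union, with $\nu\le2n$ vertices. Put $\rho=\nu^{1/(j+1)}$, and let $N_i(v)$ be the ball of radius $ir$ around $v$. For $(u,v)\in G^r$, consider the chain $N_0(v)\subseteq N_1(u)\subseteq N_2(v)\subseteq\cdots$. After possibly exchanging $u$ and $v$, some $i\le j$ satisfies $|N_{i+1}(u)|\le\rho|N_i(v)|$. Fix such an $i$ for each pair.

Order the vertices randomly and put $h=\lceil3\rho\ln\nu\rceil$. The first vertex of $N_i(v)$ is among the first $h$ vertices of $N_{i+1}(u)$, except with probability at most $\nu^{-3}$. Fix an order in which this holds for all pairs.

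Let $B_{i,z}$ consist of the $v$ for which $z$ is first in $N_i(v)$. It is a clique of $G^{2jr}$. Let $R_{i,z}$ consist of $B_{i,z}$ and the $u$ for which $z$ is among the first $h$ vertices of $N_{i+1}(u)$. These sets form a clique cover of $P=G^r$ in $H=G^{2jr}$, with weight at most $(j+1)\nu(h+1)$.

After $\min\{r,\nu\}$ rounds at radius $2jr$, the set $G^r$ is a union of classes. By Theorem 4.6, there is a later round $t=\tilde O(n\rho)$ in which none of these classes splits. If $\chi^{(t-1)}$ refines the radius-$r$ coloring of some round, then $\chi^{(t)}$ refines that of the next round. Both induce the same partition of $G^r$. By induction, $\chi^{(t)}$ therefore refines every radius-$r$ coloring, and so distinguishes the two graphs. ∎

## 6 Conclusion

We determined how the neighborhood radius controls the worst-case depth of a 2-WL-GNN. Restricting 2-WL to nearby pairs can raise the number of rounds from linear to quadratic, but an even radius caps it at about $n^{3/2}$. Theorem 4.6 gives a convergence guarantee for any other choice of stored pairs as well.

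Three questions remain open. The first is to close the logarithmic gaps, and in particular to decide whether $D(n,2)=O(n^{3/2})$. The second is whether the exponent in Corollary 5.3 is optimal. The third is how the parity effect extends to localized tests of higher dimension.
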